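# Guess-and-Verify Classification: At Bounded VC Dimension, Optimal Trees Are as Easy to Approximate as Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A case is a random row of a known binary matrix, and its class must be determined by inspecting costly columns. Qiu, Cox and Davis proved that minimizing the expected cost is NP-hard. Their proof rests on the difficulty of finding a cheapest *signature*, a set of columns that confirms one guessed row. This paper proves a converse. If the matrix has VC dimension $d$, any $\rho$-approximation for weighted signatures yields a randomized $(d^{O(1)}+O(d\rho))$-approximation for classification, in expected polynomial time. Priors, costs and class labels are arbitrary. Consequently, on every hereditary family of matrices, classification has a randomized constant-factor approximation if and only if the signature problem has one. We obtain constant factors for trees built from given halfspace tests in three dimensions, and for Bayesian active learning of linear separators in any fixed dimension.

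## INTRODUCTION

A system that classifies cases by asking questions must discover which answer is probably right, and then prove it. Qiu, Cox and Davis (1992) proposed an entropy heuristic suited to the first task and a signature heuristic suited to the second. In experiments on small problems, a hybrid of the two was nearly optimal. They gave no performance guarantee, and they left classes with several rows for future work.

For unrestricted matrices, the best polynomial-time approximation ratio is now known to be of order $\log M$, where $M$ is the number of rows, unless P = NP (Chakaravarthy et al. 2011; Gupta, Nagarajan and Ravi 2017; Cicalese, Laber and Saettler 2017; see also Zhuo and Nagarajan 2025). The lower bound comes from verification, which is a set covering problem. Many structured covering problems have much better approximations. Does that advantage carry over to the whole adaptive problem?

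We show that it does, up to a constant factor, for every restriction on the matrix that is inherited by submatrices. Applications include the following.

- *Oblique decision trees.* Given labeled points in $\mathbb R^3$ with any probabilities, and any menu of halfspace tests with any costs, we find a tree within an absolute constant factor of the minimum expected cost. The same holds for disk and halfplane tests in the plane.

- *Active learning.* Given a pool of points in $\mathbb R^k$, a positive prior on all its linearly separable labelings, and any label prices, we identify the labeling within a factor $O(k^7\log^3 2k)$ of the optimal expected cost. The greedy guarantee of Dasgupta (2004) is $O(\log(1/p_{\min}))$, and the general algorithms give $O(k\log N)$ for a pool of $N$ points.

We know of no earlier guarantee for either problem that is independent of the instance size. Li, Liang and Mussmann (2020) obtain $O(\log M/\log\log M)$ for identification with uniform priors and costs. The closest precedent in spirit is the odds-on tree (Bose et al. 2010), which competes with linear decision trees in fixed dimension. It needs unit costs, a backup search structure, and the freedom to use any linear test.

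## 1. PROBLEM FORMULATION

Let $A$ be an explicitly given $M\times N$ binary matrix with distinct rows and no blanks. Each row has a class label. Labels may repeat, and at least two occur. The unknown row $x$ is drawn from a positive prior $p$. Inspecting column $j$ reveals $x_j$ at a positive cost $c_j$. All numbers are rational, and we scale costs so that $c_j\ge1$.

A *query tree* specifies which column to inspect next, given the answers so far. Write $p(u)$ for the probability of reaching node $u$, $c(u)$ for the cost of the column inspected there, and $D_u$ for the cost of the path to $u$. Then

$$\operatorname{cost}(T)=\sum_{u\text{ internal}}p(u)c(u)=\sum_{u\text{ leaf}}p(u)D_u .$$

A *classification tree* is a query tree in which rows reaching the same leaf have the same label. The least cost of such a tree is $\mathrm{OPT}\ge1$.

A set of rows *shatters* $k$ columns if it shows all $2^k$ patterns on them. The VC dimension $d\ge1$ is the largest number of columns shattered by the rows of $A$. Our procedures need not know $d$.

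A *signature* for a row $y$ against a set $R$ of other rows is a set of columns on which each member of $R$ differs somewhere from $y$. A *$\rho$-verifier* receives $y$, $R$ and positive column weights. It always returns a signature, and with probability at least $4/5$ the weight of that signature is at most $\rho$ times the minimum.

***Theorem 1:*** *Given a $\rho$-verifier for $A$, a randomized procedure always returns a classification tree, and the expected cost of this tree is*

$$O\big(d^7\log^3(2d)+d\rho\big)\cdot\mathrm{OPT}.$$

*Counting a verifier call as one step, the expected running time is polynomial, with an exponent independent of $d$.*

When each class has one row, the two costs separate additively.

***Theorem 2:*** *Suppose all labels are distinct, and each row $y$ comes with a signature of cost $s_y$ against all other rows. For $0<\varepsilon\le1/2$, a randomized procedure finds, in expected polynomial time, a classification tree of expected cost at most*

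$$O\big(d^7\varepsilon^{-3}\log^3(2d/\varepsilon)\big)\cdot\mathrm{OPT}+\frac1{1-\varepsilon}\sum_y p(y)s_y .$$

Both theorems are proved in Section 3.

For an example, take rows $1,\dots,M=2^k$, a uniform prior, and unit-cost columns "is $x=i$?" and "is $x\le i$?". Here $d=1$ and every row has a signature of cost 1, but $\mathrm{OPT}=k$. Trying these signatures one after another costs about $M/2$. Thus signature costs need not approximate OPT, and a separate guessing procedure is required.

During a run, $V$ denotes the set of rows consistent with the answers so far. All coins are independent of $x$, so the posterior is $p$ conditioned on $V$. For any set $U$ of rows,

$$\Pr(\text{the posterior of }U\text{ ever exceeds }\theta)\le p(U)/\theta. \tag{1}$$

Indeed, given the history at the first such moment, $x\in U$ has probability greater than $\theta$.

## 2. A GUESSING PROCEDURE

The guessing procedure ignores the labels. It makes every column predictable, with an accuracy that depends on the cost of the column.

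### 2.1 The Inspection Plan

Fix $V$, and let $P$ be the posterior. For $U\subseteq V$, put

$$q_j(U)=\min\{P(x_j=0\mid U),\,P(x_j=1\mid U)\}.$$

This is the error made by predicting the more likely value of column $j$.

The *plan* for $V$ is a query tree grown from the single cell $V$. It is built in phases $K=2,4,8,\dots$. In each phase, every column $j$ gets one *turn*, as follows.

*Step 1 (Threshold):* Put $\tau=c_j/(2K)$. Call a union $B$ of current cells *admissible* if $q_j(U)\sqrt{P(B)}\ge\tau$ for every cell $U\subseteq B$.

*Step 2 (Selection):* Take the largest admissible $B$, which may be empty.

*Step 3 (Inspection):* Inspect column $j$ in each cell of $B$, splitting that cell in two.

Unions of admissible sets are admissible, so the largest one exists. It is a prefix of the cells in decreasing order of $q_j$, and so is easy to find.

Let $K^*$ be the first phase with $K^*\ge c_{\max}/p_{\min}$. In that phase every cell on which column $j$ varies is admissible, since $q_j(U)\sqrt{P(U)}\ge q_j(U)P(U)\ge p_{\min}$. The plan has therefore identified $x$ by the end of phase $K^*$, and it can be built in polynomial time.

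A *round* draws $K\in\{2,4,8,\dots\}$ with probability $1/K$ and follows the plan for the current $V$ through phase $K$.

***Lemma 1:*** *(a) After phase $K$, the more likely value of column $j$ is wrong with probability at most $c_j/K$. (b) From any $V$, a round has expected cost at most $224d$.*

*Proof:* (a) Consider the turn of $j$ in phase $K$. List the cells outside $B$ as $U_1,U_2,\dots$ in decreasing order of $q_j$, and put $u_s=P(B\cup U_1\cup\dots\cup U_s)$. Maximality of $B$ gives $q_j(U_s)<\tau/\sqrt{u_s}$. The error after the turn is therefore at most

$$\tau\sum_s\frac{u_s-u_{s-1}}{\sqrt{u_s}}\le\tau\int_0^1\frac{du}{\sqrt u}=\frac{c_j}K .$$

Further inspections cannot increase it.

(b) Let turn $i$ have threshold $\tau_i$ and selected set $B_i$, and put $\gamma_i=P(B_i)$. Fix $k\ge1$, and let $I$ be the set of turns with $2^{-k}<\gamma_i\le2^{1-k}$. For $i\in I$, put $h_i=\tau_i/\sqrt{\gamma_i}$. When turn $i$ splits a cell, each half has conditional probability at least $h_i$. In particular $h_i\le1/2$.

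Define $g_i(U)=\sum_S\prod_{l\in S}h_l$. Here $S$ ranges over the sets of turns in $I$, numbered $i$ or later, whose columns are distinct and shattered by $U$. The empty set contributes 1, so $g_i\ge1$. Shrinking $U$ or increasing $i$ cannot increase $g_i(U)$.

Suppose turn $i\in I$ splits $U$. Let the values of $g_{i+1}$ on the two halves be $\alpha$ and $t\alpha$, with $0<t\le1$. A set shattered by either half is shattered by $U$. A set shattered by both halves is still shattered by $U$ after turn $i$ is added to it. Sets of the latter kind have total weight at most $t\alpha$, so

$$g_i(U)\ge\alpha+t\alpha-(1-h_i)t\alpha=\alpha(1+h_it).$$

Given $U$, the expected fall in $\ln g$ at this turn is thus at least

$$\ln(1+h_it)+h_i\ln(1/t)\ge h_it/2+h_i(1-t)\ge h_i/2 .$$

Put $S_k=\sum_{i\in I}\gamma_ih_i$. Shattered sets have at most $d$ members, so for any $0<\theta\le1$,

$$\frac{S_k}2\le\ln g_1(V)\le\ln\Big(\theta^{-d}\prod_{i\in I}(1+\theta h_i)\Big)\le d\ln\frac1\theta+\theta\,2^kS_k .$$

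Taking $\theta=2^{-k-2}$ gives $S_k\le3d(k+2)$. Since $\gamma_i\tau_i=\gamma_ih_i\sqrt{\gamma_i}$, summing over all turns gives

$$\sum_i\gamma_i\tau_i\le3d\sum_{k\ge1}(k+2)2^{(1-k)/2}\le56d .$$

A round reaches phase $K$ with probability $2/K$. Turn $i$ therefore contributes $\gamma_ic_j\cdot2/K=4\gamma_i\tau_i$ to its expected cost. ◇

The recursion for $g$ is a weighted form of Pajor's (1985) proof of the Sauer–Shelah lemma. Shattered sets also measure progress in (Hanneke 2012; Goel et al. 2023). At a single scale, Lemma 1 resembles the prediction bound of Haussler, Littlestone and Warmuth (1994). The distribution of $K$ recalls the restart schedule of Luby, Sinclair and Zuckerman (1993). What we need from part (b) is that all scales together cost only $O(d)$.

### 2.2 Repeated Rounds

Call a query tree *$\varepsilon$-settled* if one of its leaves has posterior greater than $1-\varepsilon$.

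***Theorem 3:*** *Consider any procedure that plays rounds. Between rounds it may inspect other columns or stop. For every query tree $T$ and every $0<\varepsilon\le1/2$, the expected number of rounds that begin with $T$ not $\varepsilon$-settled is*

$$O\big(d^6\varepsilon^{-3}\log^3(2d/\varepsilon)\big)\cdot\operatorname{cost}(T).$$

The difficulty is that the procedure only predicts the answers to the questions of $T$, and small prediction errors could accumulate over many scales. We control them with a potential.

At the start of each round, permanently *mark* every internal node of $T$ whose posterior exceeds $1/2$. Let $w$ be a node with parent $v$. Its *age* $a_w$ is the total cost of the marked nodes that either equal $v$ or lie in the subtree of the sibling of $w$. Let $m_w$ be the posterior of $w$, and put

$$\Psi=\sum_{w\ne\text{root}}f\big(m_w,a_w,c(\text{parent of }w)\big),\qquad f(m,a,c)=a\,m(1-m)+c\ln\Big(1+\frac{am}c\Big).$$

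The function $f$ is nonnegative and concave in $m$. Posteriors are martingales, so with ages held fixed, no inspection increases any term of $\Psi$ in expectation.

***Lemma 2:*** *If $T$ is not $\varepsilon$-settled at the start of a round then, after the marking, the round lowers $\Psi$ in expectation by $\Omega\big(\varepsilon^3/(d^6\log^3(2d/\varepsilon))\big)$.*

*Proof:* See the appendix. If the uncertainty is concentrated at one scale, the first term of $f$ falls. If it is spread over many scales, then resolving the cheap ones must change our beliefs about the expensive ones, because otherwise $d+1$ columns would be shattered. ◇

*Proof of Theorem 3:* Before any marking, $\Psi=0$. Marking $u$ adds $c(u)$ to the ages of its two children and of the nodes hanging off the path from the root to $u$. These nodes partition the rows, and $\partial f/\partial a\le2m$. Hence the marking raises $\Psi$ by at most $2c(u)$.

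By (1), $u$ is marked with probability at most $2p(u)$. The total expected increase from marking is thus at most $4\operatorname{cost}(T)$. Since $\Psi\ge0$, Lemma 2 gives the stated bound for the first $n$ rounds, for every $n$. Let $n\to\infty$. ◇

## 3. A HYBRID PROCEDURE AND ITS CONSEQUENCES

With one row per class, the posterior tells us when to verify.

*Proof of Theorem 2:* Repeat the following while $|V|>1$. If a row $y$ has posterior above $1-\varepsilon$, inspect its signature. Otherwise play a round.

A signature either confirms or eliminates $y$, so it is used at most once. By (1), it is used with probability at most $p(y)/(1-\varepsilon)$. Each leaf of an optimal tree holds at most one row, so that tree is not $\varepsilon$-settled whenever a round is played. Theorem 3 and Lemma 1(b) bound the cost of the rounds. The running time is treated below. ◇

With several rows per class, it may be right to stop long before any single row is likely. We also cannot tell when the unknown optimal tree has become settled. The following procedure handles both problems by charging a signature for its chance of failing.

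*Hybrid Procedure:* Start with $L=2$. Repeat these steps until all rows of $V$ have one label.

*Step 1 (Guess):* Play a round and update $V$. If the $K$ drawn differs from $L$, skip Steps 2 and 3.

*Step 2 (Verify):* For each $y\in V$, ask the verifier for a signature against the rows of $V$ with other labels, using the weights

$$c_j+L\cdot P(x_j\ne y_j\mid V).$$

If the lightest signature returned has weight at most $L/2$, inspect its columns and update $V$.

*Step 3 (Raise the allowance):* With probability $1/32$, double $L$.

*Proof of Theorem 1:* Given the past, an iteration has expected cost at most $224d+(1/L)(L/2)$. It remains to count iterations. Let $T$ be optimal, and call a leaf *heavy* if its posterior exceeds $1/2$. Divide the iterations into three types, according to the state in which they begin. Let $n_1,n_2,n_3$ be the expected counts up to an arbitrary finite horizon.

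1. *No leaf is heavy.* Theorem 3 with $\varepsilon=1/2$ gives $n_1=O(d^6\log^32d)\cdot\mathrm{OPT}$.

2. *A leaf $u$ is heavy and $L<18\rho D_u$.* By (1), $u$ ever becomes heavy with probability at most $2p(u)$. From that moment, the expected number of iterations spent at any one value of $L$ is at most $32L$. The values below $18\rho D_u$ sum to at most $36\rho D_u$. Hence
$$n_2\le\sum_u2p(u)\cdot32\cdot36\rho D_u=O(\rho)\cdot\mathrm{OPT}.$$

3. *A leaf $u$ is heavy and $L\ge18\rho D_u$.* We claim that if $K=L$, the iteration ends the run with probability at least $1/8$.

To prove the claim, let $Q$ be the set of columns on the path to $u$, and let $V'$ be the consistent set after Step 1. By Lemma 1(a), some prediction on $Q$ is wrong with probability at most $D_u/L\le1/18$. By the same lemma and Markov's inequality,

$$\sum_{j\in Q}q_j(V')\le8D_u/L \tag{2}$$

fails with probability at most $1/8$. So with probability at least $\frac12-\frac1{18}-\frac18=\frac{23}{72}$, the set $V'$ satisfies (2) and contains a row $y$ that reaches $u$ and agrees with the predictions on $Q$. This is a property of $V'$ alone.

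For such a $y$, the set $Q$ is a signature of weight at most $9D_u$. With probability at least $4/5$, the verifier returns one of weight at most $9\rho D_u\le L/2$, and Step 2 then inspects some signature of weight at most $L/2$. By the choice of weights and the union bound, $x$ matches that signature with probability at least $1/2$, which ends the run. The claim follows because $\frac{23}{72}\cdot\frac45\cdot\frac12>\frac18$.

Let $Z=L$ during the run, and let $Z=0$ afterwards. Any iteration raises $Z$ in expectation by at most $1/32$. An iteration of type 3 changes it in expectation by at most $\frac1{32}-\frac18$. Therefore

$$0\le2+\frac{n_1+n_2}{32}-\frac{3n_3}{32},$$

and $n_3\le(64+n_1+n_2)/3$. Letting the horizon grow proves the cost bound.

For the running time, note that an iteration changes nothing unless $K=L$ or the plan makes an inspection by phase $K$. We skip the idle iterations by drawing $K$ conditioned on this event, treating all draws above $K^*$ as one outcome. At most $M-1$ of the remaining iterations on a run shrink $V$. The others have $K=L$, and their expected number is $O(\log K^*)$, because a round with $K=L=K^*$ ends the run.

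To output a tree, follow every possible answer, using fresh coins on each branch. There are at most $M$ branches, and the expected cost of the tree equals that of the run. The same argument, without $L$, applies to Theorem 2. ◇

Call a family of matrices with distinct rows *hereditary* if it contains every such matrix obtained from one of its members by deleting or permuting rows and columns. Its *signature problem* asks for a lightest signature of one row against all others. Below, an approximation algorithm runs in expected polynomial time, always gives a feasible answer, and meets its ratio in expectation. Ratios may be nondecreasing functions of $M$ and $N$.

***Theorem 4:*** *Let $\mathcal F$ be a hereditary family.*

*(a) An $\alpha$-approximation for classification on $\mathcal F$, even one restricted to distinct labels, gives a $2\alpha$-approximation for its signature problem.*

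*(b) If $\mathcal F$ omits some matrix with distinct rows, a $\rho$-approximation for its signature problem gives an $O_{\mathcal F}(\rho)$-approximation for classification on $\mathcal F$.*

*(c) In every case, either both problems have constant-factor approximations or neither does.*

*Proof:* (a) We use the reduction of Qiu, Cox and Davis (1992). Take the weights, scaled to be at least 1, as costs. Let $s$ be the least cost of a signature for $y$. Give the other rows total probability $1/(4\sum_jc_j)$. Inspecting an optimal signature, and then all remaining columns if it fails, shows that $\mathrm{OPT}\le s+1/4\le5s/4$. In any classification tree $T$, the path of $y$ is a signature of cost at most $\frac43\operatorname{cost}(T)$.

(b) A member of VC dimension at least $k$ contains every matrix with $k$ columns and distinct rows. So $d$ is bounded on $\mathcal F$. By heredity and Markov's inequality, the signature algorithm is a $5\rho$-verifier. Apply Theorem 1.

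(c) Only the family of all matrices remains. Its signature problem is weighted set cover. A constant-factor approximation would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Dinur and Steurer 2014). Optimal trees have polynomial size, so they could then be found in randomized polynomial time, with failure probability below $1/\sum_jc_j$. On failure, inspect every column. ◇

The two applications in the introduction now follow.

1. *Halfspace tests.* Let the rows be points of $\mathbb R^3$, and let the columns be given halfspaces. Shift the bounding planes slightly so that they avoid the points without changing $A$. Four planes make at most 15 regions, so $d\le3$. Replace each halfspace by its complement if it contains $y$. A signature for $y$ is then a cover of $R$ by halfspaces. Minimum-weight cover of points by halfspaces in $\mathbb R^3$ has a polynomial-time constant-factor approximation (Chan et al. 2012, building on Varadarajan 2010). Theorem 1 therefore gives a constant factor. Disks and halfplanes reduce to this case by lifting to a paraboloid.

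2. *Linear separators.* Let the columns be distinct points of $\mathbb R^k$. Let the rows be all their labelings by affine halfspaces, each in its own class. Then $d\le k+1$. The rows correspond to the chambers of an arrangement of distinct hyperplanes in $\mathbb R^{k+1}$. For a row $y$, consider the columns whose reversal alone gives another row. Every signature contains them. They also form a signature, since they include the facets of the chamber of $y$. Optimal signatures are thus easy to compute, and they satisfy $\sum_yp(y)s_y\le\mathrm{OPT}$. Theorem 2 gives the ratio $O(k^7\log^32k)$. For fixed $k$, the matrix has size polynomial in $N$.

## 4. CONCLUSIONS

At bounded VC dimension, guessing can be done within a constant factor by one procedure that never looks at the class labels. What remains is the nonadaptive problem of finding signatures. Any improved covering algorithm for a proper hereditary family therefore transfers, up to a constant factor, to classification with arbitrary priors, costs and labels.

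Our guessing rule is not the entropy heuristic, and we make no claim about the original hybrid. The constants are large, and the exponent 7 is probably not the best possible. We do not know whether the randomization can be removed. Matrices with blanks and tests with many outcomes are not covered.

## Appendix: Proof of Lemma 2

Condition on the state at the start of the round, after the marking. Let $\lambda$ be the expected fall in $\Psi$ during the round. Set

$$\mu=\frac{\varepsilon}{4d+2},\qquad\beta=\frac12\Big(\frac\mu3\Big)^{d+1},\qquad b=\big\lceil\log_2(2^{31}\beta^{-5})\big\rceil,\qquad\delta=\frac\mu b .$$

We prove that $\lambda\ge\delta^3/2^{12}$. This suffices, since $b=O(d\log(2d/\varepsilon))$.

**The heavy path.** The internal nodes with posterior above $1/2$ form a path $v_1,\dots,v_n$ from the root. Let $v_{n+1}$ be the more probable child of $v_n$. Its posterior exceeds $1/4$. It is at most $1-\varepsilon$, because $v_{n+1}$ is either a leaf of an unsettled tree or an internal node with posterior at most $1/2$.

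A row *deviates at $i$* if its value in the column of $v_i$ is not the value leading to $v_{i+1}$. Let $J$ be the first index at which $x$ deviates, with $J=\infty$ if there is none. Then

$$P(J=\infty)>1/4,\qquad P(J<\infty)\ge\varepsilon .$$

In this appendix, write

$$c_i=c(v_i),\qquad m_i=P(J=i),\qquad a_i=c_i+\dots+c_n .$$

The child of $v_i$ off the path has posterior $m_i$ and age at least $a_i$. For a set $W$ of indices, $m(W)$ and $c(W)$ denote the corresponding sums.

**The gain at one scale.** For real $z\ge1$, *using scale $z$* means following the plan through a phase $K\in[z,2z]$. By Lemma 1(a), the predictions on a set of columns of total cost $C$ are then all correct, except with probability at most $C/z$. Let $m_i'$ be the resulting posterior of $\{J=i\}$, and put $e_i=E(m_i-m_i')_+$. Note that $e_i\le m_i$.

The second derivative in $m$ of $c\ln(1+am/c)$ is $-c/(m+c/a)^2$. Its magnitude grows as $m$ falls or $a$ rises. We apply Taylor's theorem when $m_i'\le m_i$, and concavity otherwise. We also have $Em_i'=m_i$ and $E(m_i-m_i')_+^2\ge e_i^2$. All other terms of $\Psi$, and all other draws of $K$, contribute nonnegative expected falls. Our $K$ is drawn with probability at least $1/(2z)$, so

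$$2\lambda z\ \ge\ \sum_ia_i\operatorname{Var}(m_i')+\frac12\sum_i\frac{c_ie_i^2}{(m_i+c_i/a_i)^2}. \tag{3}$$

***Claim A:*** *If $m(W)>0$ and $a_i\ge D$ for all $i\in W$, then*

$$\lambda\ge\frac{m(W)^3D}{2^{11}c(W)}.$$

*Proof:* Put $\eta=m(W)/16$, and use scale $z=c(W)/\eta$. Let $Y$ be the first index *in $W$* at which $x$ deviates, or $\infty$ if there is none. Let $\hat Y$ be the same index computed from the predictions. Then $P(\hat Y\ne Y)\le\eta$.

If $J=i\in W$ then $Y=i$, and if $J=\infty$ then $Y=\infty$. In particular $P(\hat Y=i)\le3/4+\eta$ for each $i\in W$. Since $\hat Y$ is determined by the answers,

$$\begin{aligned}\sum_{i\in W}\operatorname{Cov}(m_i',\mathbf 1_{\hat Y=i})&=\sum_{i\in W}\big[P(J=i,\hat Y=i)-m_iP(\hat Y=i)\big]\\&\ge m(W)-\eta-m(W)(3/4+\eta)\ \ge\ m(W)/8 .\end{aligned}$$

The variances of the indicators sum to at most 1. By Cauchy–Schwarz, $\sum_{i\in W}\operatorname{Var}(m_i')\ge m(W)^2/64$. Now apply (3). ◇

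**Dividing the path.** For $s\ge0$, let *band $s$* be $\{i:2^s\le a_i<2^{s+1}\}$. Its total cost is below $2^{s+1}$. If some band has mass at least $\delta$, Claim A gives $\lambda\ge\delta^3/2^{12}$, as required. Assume from now on that every band has mass below $\delta$.

Scan the bands in increasing order, closing a block whenever its mass reaches $\mu$. Each block has mass in $[\mu,2\mu)$ and contains more than $b$ bands. The total mass is at least $\varepsilon$, so at least $2d+1$ blocks are completed. Keep the first, the third, and so on, and call them $G_0,\dots,G_d$. Groups with larger subscripts are nearer the root.

Put $D_r=\min_{i\in G_r}a_i$. A discarded block separates $G_{r-1}$ from $G_r$, so for $r\ge1$,

$$c(G_0\cup\dots\cup G_{r-1})\le\max_{i\in G_{r-1}}a_i\le2^{-b}D_r. \tag{4}$$

Let $\sigma_r(x)$ be the pattern of $x$ on the columns of $G_0\cup\dots\cup G_{r-1}$. For $i\in G_r$ and a pattern $\sigma$ of positive probability, call $(\sigma,i)$ *depleted* if $P(J=i\mid\sigma_r=\sigma)<m_i/2$. Put

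$$\beta_r=\sum_{i\in G_r}m_i\,P\big((\sigma_r,i)\text{ is depleted}\big).$$

The pattern $\sigma_0$ is empty, so $\beta_0=0$.

***Claim B:*** *Some $r\ge1$ has $\beta_r\ge\beta$.*

*Proof:* Suppose not. Independently for each $r$, choose $i_r\in G_r$, taking $i$ with probability $m_i/m(G_r)\le m_i/\mu$. We try to construct a row $y_I$ for every $I\subseteq\{0,\dots,d\}$.

Draw $y_\emptyset$ from $P(\cdot\mid J=\infty)$. For nonempty $I$, let $r=\max I$ and $I'=I\setminus\{r\}$. If $y_{I'}$ exists and $(\sigma_r(y_{I'}),i_r)$ is not depleted, draw $y_I$ with fresh randomness from

$$P\big(\cdot\mid\sigma_r=\sigma_r(y_{I'}),\ J=i_r\big).$$

Otherwise $y_I$ does not exist. The construction of $y_{I'}$ is independent of $i_r$.

We show by induction that, for every row $y$,

$$\Pr(y_I\text{ exists and equals }y)\le4(2/\mu)^{|I|}P(y). \tag{5}$$

This holds for $I=\emptyset$ because $P(J=\infty)>1/4$. For the step, put $\sigma=\sigma_r(y)$ and $i=J(y)$. The left side is zero unless $i\in G_r$ and $(\sigma,i)$ is not depleted. In that case it is at most

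$$4(2/\mu)^{|I'|}P(\sigma_r=\sigma)\cdot\frac{m_i}\mu\cdot\frac{P(y)}{P(\sigma_r=\sigma)\,m_i/2},$$

which is the right side of (5).

By (5) and independence, the probability that $y_{I'}$ exists but $y_I$ does not is at most $4(2/\mu)^{|I'|}\beta_r/\mu=2(2/\mu)^{|I|}\beta_r$. Summed over all nonempty $I$, this is less than $2\beta(1+2/\mu)^{d+1}\le1$. Hence, for some outcome, all the rows $y_I$ exist.

The row $y_I$ deviates at $i_s$ exactly when $s\in I$. This is clear for $I=\emptyset$. Otherwise let $r=\max I$. The row deviates at $i_r$ by construction. It does not deviate at $i_s$ for $s>r$, because $i_s$ precedes its first deviation. For $s<r$ it agrees with $y_{I'}$, and induction applies. So $d+1$ columns are shattered, a contradiction. ◇

**Completing the proof.** Take $r$ from Claim B, put $D=D_r$, and use scale $z=2^{3-b}D/\beta$. By (4) we have $z\ge1$, and the predicted pattern $\hat\sigma$ differs from $\sigma_r$ with probability at most $\beta/8$. Let $F_i$ be the event that $(\hat\sigma,i)$ is depleted. It is determined by the answers, so

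$$\sum_{i\in G_r}e_i\ \ge\ \sum_{i\in G_r}m_iP(F_i)-\sum_{i\in G_r}P(J=i,\,F_i).$$

Replacing $\hat\sigma$ by $\sigma_r$ changes each sum on the right by at most $\beta/8$. After the replacement, the difference is at least $\beta_r/2$, by the definition of depletion. Thus $\sum_{i\in G_r}e_i\ge\beta/4$.

Put $\ell=2^{-17}\beta^2D$ and $W=\{i\in G_r:c_i\le\ell m_i\}$, so that $c(W)\le\ell\,m(W)$. If $m(W)\ge\beta/8$, Claim A gives

$$\lambda\ge\frac{m(W)^2D}{2^{11}\ell}\ge1 .$$

Otherwise let $W'=G_r\setminus W$. Since $e_i\le m_i$, we have $\sum_{i\in W'}e_i\ge\beta/8$. Also

$$\sum_{i\in W'}\frac{(m_i+c_i/a_i)^2}{c_i}\le2\sum_{i\in W'}\frac{m_i^2}{c_i}+2\sum_{i:\,a_i\ge D}\frac{c_i}{a_i^2}\le\frac2\ell+\frac4D\le\frac6\ell .$$

Here the last term of $\sum c_i/a_i^2$ is at most $1/D$. Each earlier term is at most $1/a_{i+1}-1/a_i$, and these bounds telescope to at most $1/D$.

By (3) and Cauchy–Schwarz,

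$$2\lambda z\ge\frac12\Big(\frac\beta8\Big)^2\frac\ell6\ge2^{-27}\beta^4D .$$

Hence $\lambda\ge2^{b-31}\beta^5\ge1$. In every case $\lambda\ge\delta^3/2^{12}$. ◇
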